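\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cd}{C_\Diamond(\alpha)}

\begin{document}

\title{Least Favorable Heteroskedasticity and the Complexity of Size Control: A Threshold at Level $0.083$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For heteroskedasticity robust tests of one restriction, \cite{PP26} give a simple criterion for the existence of a size-controlling critical value. We ask how many observations carry the variance in the worst case, and whether the smallest such critical value can be computed efficiently. Both answers change at the significance level $\alpha_0=2\Phi(-\sqrt3)\approx0.083$. Above $\alpha_0$, the worst case involves a number of observations that is bounded over all designs and sample sizes, and the critical value admits a fully polynomial approximation scheme. Below $\alpha_0$, there is no such bound, and computing the critical value is NP-hard. At every level, patterns with $m$ nonzero variances recover the size up to an error of $70/m$. The order $1/m$ is optimal.
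\end{abstract}

\section{Introduction}

Heteroskedasticity robust tests in the tradition of \cite{E63} and \cite{W80} can overreject severely when they are used with conventional critical values. \cite{PP25} propose using instead the smallest critical value $\Cd$ that keeps the null rejection probability at or below $\alpha$ for every pattern of variances. For a single restriction, \cite{PP26} determine when this value exists: no observation with leverage one may enter the least squares estimate of the contrast under test. They close by observing that the available numerical algorithms apply whenever this condition is met. These algorithms maximize a rejection probability over $n$ variances, and such a search need not find the maximum (a caveat already made in \citealp{PP18}).

Existence is thus easy to decide. We ask about the maximization that remains: \emph{how many observations does the worst heteroskedasticity involve, and can the maximum be computed?} The closest earlier results are of three kinds.

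\begin{enumerate}
\item In the location model, \cite{BS06}, following \cite{B86}, show that the worst case has equal variances on a subset of the observations and zero variances elsewhere. At levels up to
\begin{equation*}
\alpha_0=2\Phi(-\sqrt3)=0.0832\ldots
\end{equation*}
the subset can be taken to be the whole sample. Here $\Phi$ is the standard normal distribution function; its density is denoted by $\phi$.

\item Other special designs have been analyzed, among them the two-sample problem \citep{IM16} and the case of a single treated cluster \citep{LL25}.

\item For general designs there are bounds. \cite{PP25,PP26} bound $\Cd$ from below, and \cite{H25} shows that Cauchy critical values are valid for the jackknife statistic. There are also exact formulas for the rejection probability at \emph{given} variances, e.g., in \cite{H21}.
\end{enumerate}

We know of no earlier description of the worst case in a general design, nor of any result on the complexity of computing $\Cd$. We show that the constant $\alpha_0$ from the location model governs the class of all regression designs. For $\alpha>\alpha_0$ the number of nonzero variances needed is bounded in terms of $\alpha$ alone, and $\Cd$ can be computed to relative accuracy $\varepsilon$ in time polynomial in the input length and in $1/\varepsilon$. For $\alpha<\alpha_0$ the first statement is false, and so is the second unless $\mathrm P=\mathrm{NP}$. In particular, the levels $10\%$ and $5\%$ lie on different sides of the threshold.

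\section{Results on least favorable variances}

\subsection{Framework}

We work in the setting of \cite{PP26}. Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a fixed $n\times k$ matrix of rank $k$, $1\le k<n$. The coordinates of $\mathbf U$ are independent centered Gaussian variables with arbitrary positive variances. The null hypothesis is $R\beta=r$ for a row vector $R\ne0$. Let $H=(h_{ij})$ be the hat matrix, and put
\begin{equation*}
a=X(X'X)^{-1}R',\qquad M=I-H,\qquad N=M\diag(d_1a_1^2,\ldots,d_na_n^2)M,
\end{equation*}
where the $d_i$ are positive weights.\footnote{The HC0--HC4 weights are $1$, $n/(n-k)$, $(1-h_{ii})^{-1}$, $(1-h_{ii})^{-2}$, and $(1-h_{ii})^{-\min(nh_{ii}/k,4)}$. The value of $d_i$ is immaterial if $h_{ii}=1$.} For any mean vector $\mu_0$ satisfying the null hypothesis, the robust test statistic is
\begin{equation*}
T_{Het}(\mu_0+y)=(a'y)^2/y'Ny\qquad\text{for }y\notin\mathsf B:=\ker N,
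\end{equation*}
and it is zero for $y\in\mathsf B$. Let $s(C)$ be the size of the test $\{T_{Het}\ge C\}$, i.e., the supremum of its null rejection probabilities over all variances.

For $C>0$ and $p\in[0,\infty)^n$ define
\begin{equation*}
Q_C=aa'-CN,\qquad f_C(p)=\Pr(\mathbf y'Q_C\mathbf y>0),\qquad \mathbf y\sim\mathcal N(0,D_p),\quad D_p=\diag(p).
\end{equation*}
If all $p_i$ are positive, $f_C(p)$ is the null rejection probability. The set $\{y:y'Q_Cy>0\}$ is open and contains $a$. Hence $f_C$ is lower semicontinuous, and
\begin{equation*}
s(C)=\sup\{f_C(p):p\in[0,\infty)^n\}>0.
\end{equation*}
We call $p$ \emph{least favorable} if it attains this supremum. We write $s_m(C)$ for the supremum over those $p$ that have at most $m$ nonzero coordinates. Finally, since $Na=0$,
\begin{equation*}
\ker Q_C=\mathsf B_0:=\{y\in\mathsf B:a'y=0\}.
\end{equation*}
This is the space of translations shown to leave $T_{Het}$ invariant in Lemma A.2 of \cite{PP26}.

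\subsection{Sparsity, computation, and the threshold}

Our starting point is the following result.

\begin{theorem}[Theorem 2.2 in \citealp{PP26}]\label{t:old}
Suppose $N\neq0$.\footnote{This is Assumption 1 of that article. It follows from (\ref{cond}).} If the condition
\begin{equation}
h_{ii}<1\quad\text{whenever }a_i\ne0\label{cond}
\end{equation}
fails, then $s(C)=1$ for all $C$. If it holds, then for each $\alpha\in(0,1)$ there is a smallest number $\Cd$ with $s(\Cd)\le\alpha$. In that case $s(C)=1$ for
\begin{equation*}
C<C^*:=\max\{a_i^2/N_{ii}:a_i\neq0\},
\end{equation*}
and $s(\Cd)=\alpha$ whenever $\alpha\le\alpha^*:=\sup_{C>C^*}s(C)$.
\end{theorem}

\emph{Condition (\ref{cond}) is assumed from now on.} It implies that $N_{ii}>0$ whenever $a_i\neq0$. We first state what holds at all levels.

\begin{theorem}\label{t:all}
The following statements hold for every design and all weights.
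\begin{enumerate}
\item $s(C^*)=\alpha^*=1/2$. Hence $\Cd=C^*$ if and only if $\alpha\ge1/2$.
\item For every $C>C^*$ there is a least favorable $p$ whose support $J$ carries no nonzero element of $\mathsf B_0$. In particular, $|J|\le n-\dim\mathsf B+1\le n-k+1$.
\item For every $C>C^*$ and $m\ge1$,
\begin{equation*}
0\le s(C)-s_m(C)\le\frac{128\,s(C)\log^2s(C)}{m}\le\frac{70}{m}.
\end{equation*}
\end{enumerate}
\end{theorem}

By Part 1, only levels below $1/2$ require any computation. Part 2 extends the key step in \cite{PP26}, which factors out standard basis vectors lying in $\mathsf B_0$: observations can be removed until no nonzero vector of $\mathsf B_0$ is supported on the remaining ones. Part 3 says that a \emph{nearly} worst case always involves a bounded number of observations. The next theorem identifies the levels at which this is true of the exact worst case.

\begin{theorem}\label{t:thr}
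\begin{enumerate}
\item For every $\alpha\in(\alpha_0,1/2)$ there is an integer $m(\alpha)$, depending on $\alpha$ only, with the following property. If $C>C^*$ and $s(C)\ge\alpha$, and in particular if $C=\Cd$, then some least favorable vector has at most $m(\alpha)$ nonzero coordinates.
\item For $\alpha\in(0,\alpha_0)$ no such integer exists. More precisely, there is a $\kappa>0$ such that the location model with equal weights satisfies
\begin{equation*}
s(\Cd)-s_m(\Cd)\ge\kappa/m
\end{equation*}
for all sufficiently large $m$ and all $n\ge2m$.
\end{enumerate}
\end{theorem}

We turn to computation. The input consists of rational $X$, $R$, and weights, of total bit length $\ell$.\footnote{HC4 weights can be rounded, since a relative error in the weights causes at most the same relative error in $\Cd$.} For $0<\varepsilon\le1$, an \emph{$\varepsilon$-solution} is a rational number $C$ with $\Cd\le C\le(1+\varepsilon)\Cd$. Every $\varepsilon$-solution therefore controls size.

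\begin{theorem}\label{t:comp}
Fix a rational $\alpha\in(0,1/2)$.
\begin{enumerate}
\item If $\alpha>\alpha_0$, an $\varepsilon$-solution can be computed in time polynomial in $\ell$ and $1/\varepsilon$.
\item If $\alpha<\alpha_0$, there is a constant $c$ such that computing an $n^{-c}$-solution is NP-hard under polynomial-time Turing reductions. This holds for each of HC0--HC4, even if $R=(1,0,\ldots,0)$ and the entries of $X$ are integers of modulus at most $n^c$.
\item In either case, an $\varepsilon$-solution can be computed in time $(\ell/\varepsilon)^{O(1/\varepsilon)}$.
\end{enumerate}
\end{theorem}

At the $5\%$ level, then, each fixed accuracy can be reached in polynomial time, but the running time cannot also be polynomial in $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

The following observation explains why a constant from the location model applies to all designs. Shifting variance from one observation to another has two second-order effects. It makes the variance estimator more variable, which favors rejection. It also makes that estimator depend on the numerator, which works against rejection. If very many observations have positive variance, one can find two for which the balance of these effects is at least as favorable as in a large location model. Above $\alpha_0$ the first effect wins for this pair, so the variances were not least favorable. Below $\alpha_0$, in contrast, equal variances are a stable maximum in the location model. We split each of its observations into two nearly identical ones, and show that the choices between these twins encode a maximum cut problem.

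\medskip
\textbf{Remark 2.1:} (i) The results also hold for the uncorrected F-statistic, for which $N=\|a\|^2M/(n-k)$. The general arguments use only that $N$ is nonnegative definite, that $Na=0$, and that $N_{ii}>0$ whenever $a_i\ne0$. In the designs used for the negative results, this statistic coincides with the HC1 statistic.

(ii) The function $s$ is unchanged in the elliptical and semiparametric error models of Remark 2.2(i),(ii) in \cite{PP26}. Theorem \ref{t:comp} therefore applies to those models as well.

\section{Conclusion}

For one restriction, the level $\alpha_0$ separates bounded from unbounded least favorable supports, and tractable from NP-hard computation of $\Cd$. Our proof does not give a usable value of $m(\alpha)$, and we do not decide on which side the level $\alpha_0$ itself falls. The algorithms serve to classify the problem and are not meant for practical use. The hard designs have $k=n/2+1$, so the complexity for fixed $k$ remains open.

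\appendix

\section{Auxiliary results}

Matrix inequalities refer to the Loewner order, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$-th standard basis vector. Let $\omega$ be the distribution on $[1,\infty)$ of $1/\sin^2\theta$, where $\theta$ is uniform on $(0,\pi/2)$. The formula of \cite{C91} states that
\begin{equation}
2\Phi(-v)=\int e^{-\tau v^2/2}\,\omega(d\tau),\qquad v\ge0.\label{craig}
\end{equation}
For $S\ge0$ and $\boldsymbol\xi\sim\mathcal N(0,S)$ it gives
\begin{equation}
\Psi(S):=E\,2\Phi(-\|\boldsymbol\xi\|)=\int\det(I+\tau S)^{-1/2}\,\omega(d\tau).\label{psi}
\end{equation}
The function $\Psi$ is nonincreasing in each eigenvalue of $S$. It is convex because $\log\det$ is concave.

The matrix $A=D_p^{1/2}Q_CD_p^{1/2}$ has at most one positive eigenvalue. If it has none, then $f_C(p)=0$. Otherwise denote its eigenvalues by $\lambda_0>0\geq-\lambda_1\geq\ldots\geq-\lambda_{n-1}$. Then
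\begin{equation}
f_C(p)=\Psi\big(\diag(\lambda_1,\ldots,\lambda_{n-1})/\lambda_0\big).\label{spec}
\end{equation}

The first inequality in the next lemma is a form of the known Cauchy bound, cf.\ \cite{H25}.

\begin{lemma}\label{l:decay}
If $C\ge C^*$ and $t\ge1$, then $s(C)\le1/2$ and $s(tC)\le(2/(1+t))^{1/2}s(C)$.
\end{lemma}

\textbf{Proof:} Suppose $f_C(p)>0$, and let $S$ be the argument of $\Psi$ in (\ref{spec}). The diagonal of $Q_C$ is nonpositive, so $\tr S\ge1$. Hence $\det(I+\tau S)\ge1+\tau$ and $f_C(p)\le\Psi(1)=1/2$.

Next, $Q_{tC}\le Q_C$ and $Q_{tC}\le tQ_C$. Replacing $C$ by $tC$ thus does not increase $\lambda_0$, and it multiplies the other $\lambda_l$ by at least $t$. So $f_{tC}(p)\le\Psi(tS)$. It remains to note that
\begin{equation*}
\frac{\det(I+t\tau S)}{\det(I+\tau S)}\ge1+(t-1)\frac{\tau\tr S}{1+\tau\tr S}\ge\frac{1+t}2.\qquad\blacksquare
\end{equation*}

\begin{lemma}\label{l:cont}
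Let $\mathbf q$ and $\tilde{\mathbf q}$ be quadratic forms in the same standard normal vector. If the matrix of $\mathbf q$ has an eigenvalue of modulus at least $\lambda>0$, then
\begin{equation*}
|\Pr(\mathbf q>0)-\Pr(\tilde{\mathbf q}>0)|\le3\big(E|\mathbf q-\tilde{\mathbf q}|/\lambda\big)^{1/3}.
\end{equation*}
\end{lemma}

\textbf{Proof:} Conditioning on the other coordinates in an eigenbasis gives $\Pr(|\mathbf q|\le\lambda t)\le\Pr(\chi_1^2\le2t)\le2\sqrt t$. The difference is therefore at most $2\sqrt t+E|\mathbf q-\tilde{\mathbf q}|/(\lambda t)$ for every $t>0$. Choose $t^{3/2}=E|\mathbf q-\tilde{\mathbf q}|/\lambda$. $\blacksquare$

\begin{lemma}\label{l:nf}
Let $f_C(p)>0$, and scale $p$ so that $\lambda_0=1$.
\begin{enumerate}
\item There are numbers $\eta_i$ and vectors $w_i$ such that $(Q_C)_{ij}=\eta_i\eta_j-w_i'w_j$ and
\begin{equation*}
\sum p_i\eta_i^2=1,\qquad\sum p_i\eta_iw_i=0,\qquad\mathsf B_0=\Big\{y:\sum y_i(\eta_i,w_i')=0\Big\}.
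\end{equation*}
\item For $\tilde p\in[0,\infty)^n$ put $\tilde c=\sum\tilde p_i\eta_i^2$, $\tilde b=\sum\tilde p_i\eta_iw_i$, $\tilde S=\sum\tilde p_iw_iw_i'$, and
\begin{equation*}
\psi(\zeta)=\zeta-\tilde c+\tilde b'(\zeta I+\tilde S)^{-1}\tilde b.
\end{equation*}
If $\lambda>0$ and $\psi(\lambda)=0$, then
\begin{equation}
f_C(\tilde p)=\int\Big\{\det\big(I+\tfrac\tau\lambda\tilde S\big)\Big[1-\tilde b'\big(\tfrac\lambda\tau I+\tilde S\big)^{-1}(\lambda I+\tilde S)^{-1}\tilde b\Big]\Big\}^{-1/2}\omega(d\tau)\ge\Psi(\tilde S/\lambda).\label{exact}
\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. Let $u$ be a unit vector with $Au=u$, and put $y_0=D_p^{1/2}u$ and $\eta=Q_Cy_0$. Then $D_p\eta=y_0$ and $\eta'y_0=1$. Put $W=\eta\eta'-Q_C$, so that $Wy_0=0$. For any $y$, the vector $y_1=y-(\eta'y)y_0$ satisfies $y_1'Q_Cy_0=0$ and $y_1'Q_Cy_1=-y'Wy$. Since $y_0'Q_Cy_0=1$ and $Q_C$ has only one positive eigenvalue, $W\ge0$ follows. Take $w_i=W^{1/2}e_i$. The first two identities in the display are then $\eta'y_0=1$ and $W^{1/2}y_0=0$. The third holds because $Q_Cy=0$ implies $\eta'y=y_0'Q_Cy=0$, and so is equivalent to $\eta'y=0$ and $Wy=0$.

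2. Let $\tilde A=D_{\tilde p}^{1/2}Q_CD_{\tilde p}^{1/2}$. Sylvester's determinant identity and a Schur complement give, for $\zeta>0$,
\begin{equation*}
\det(I-\tilde A/\zeta)=\det\begin{pmatrix}1-\tilde c/\zeta&-\tilde b'/\zeta\\ \tilde b/\zeta&I+\tilde S/\zeta\end{pmatrix}=\det(I+\tilde S/\zeta)\,\frac{\psi(\zeta)}\zeta.
\end{equation*}
Thus $\lambda$ is the positive eigenvalue of $\tilde A$. By the resolvent identity,
\begin{equation*}
\psi(\zeta)=(\zeta-\lambda)\big[1-\tilde b'(\zeta I+\tilde S)^{-1}(\lambda I+\tilde S)^{-1}\tilde b\big].
\end{equation*}
Cancel the factor $1-\lambda/\zeta$, set $\zeta=\lambda/\tau$, and apply (\ref{psi}) and (\ref{spec}). The inequality holds because the square bracket lies in $(0,1]$. $\blacksquare$

\section{Proof of Theorem \ref{t:all} and of Part 1 of Theorem \ref{t:thr}}

\textbf{Proof of Theorem \ref{t:all}, Part 1:} By Lemma \ref{l:decay}, $\alpha^*\le s(C^*)\le1/2$. Put $Q=Q_{C^*}$, and let $i$ attain the maximum defining $C^*$. Then $Q_{ii}=0$. Since $e_i\notin\mathsf B_0$, there is a $j$ with $Q_{ij}\ne0$. For independent standard normal $\mathbf z_i,\mathbf z_j$,
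\begin{equation*}
f_{C^*}(e_i+t^2e_j)=\Pr(2Q_{ij}\mathbf z_i\mathbf z_j+tQ_{jj}\mathbf z_j^2>0)\to1/2\qquad\text{as }t\downarrow0.
\end{equation*}
For fixed $p$ we have $f_C(p)\uparrow f_{C^*}(p)$ as $C\downarrow C^*$. Hence $\alpha^*\ge1/2$. The claim about $\Cd$ now follows from Theorem \ref{t:old}. $\blacksquare$

\medskip
The next argument is in the spirit of the support reduction of \cite{El52} in optimal design.

\medskip
\textbf{Proof of Theorem \ref{t:all}, Part 2:} Take any $p$ with $f_C(p)>0$ and apply Lemma \ref{l:nf}. On the set $\{\tilde p\ge0:\tilde c=1,\ \tilde b=0\}$, which contains $p$, we have $f_C(\tilde p)=\Psi(\tilde S)$. Setting $\tilde p_i=0$ whenever $\eta_i=0$ does not leave this set and does not lower $f_C$. With this further constraint the set is a compact polytope, on which $f_C$ is convex. The maximum over the polytope is attained at a vertex. The vectors $(\eta_i,w_i')$ in the support of a vertex are linearly independent, so this support carries no nonzero element of $\mathsf B_0$.

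It thus suffices to maximize over the finitely many index sets $J$ with this property. For $i\in J$ we have $N_{ii}>0$, since otherwise $a_i=0$ and $e_i\in\mathsf B_0$. Hence $(Q_C)_{ii}<0$. By Lemma \ref{l:cont}, $f_C$ is continuous on the unit simplex of $\mathbb R^J$, and so attains its maximum there. Finally, $|J|\le n-\dim\mathsf B_0$ and $\dim\mathsf B_0=\dim\mathsf B-1\geq k-1$. $\blacksquare$

\medskip
For the rest of this appendix let $C>C^*$, let $p$ and $J$ be as just obtained, and write $f=s(C)\le1/2$. Apply Lemma \ref{l:nf} to $p$. We regard the $w_i$, $i\in J$, as elements of their span, so that $S=\sum p_iw_iw_i'$ is positive definite and $f=\Psi(S)$. Let $\langle\cdot\rangle$ denote integration in $\tau$ with respect to the probability measure $f^{-1}\det(I+\tau S)^{-1/2}\omega(d\tau)$, and put
\begin{equation*}
G_\tau=(\tau^{-1}I+S)^{-1},\qquad\bar G=\langle G_\tau\rangle,\qquad\gamma=\tr(\bar GS),\qquad L=\log(1/f).
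\end{equation*}
These matrices commute, and $G_1\le G_\tau\le S^{-1}$ for $\tau\ge1$.

\begin{lemma}\label{l:opt}
\begin{enumerate}
\item $\Psi(\tilde S)\ge f\exp(-\frac12\tr\bar G(\tilde S-S))$ for every $\tilde S\ge0$. In particular, $\gamma\le2L$.
\item For $i\in J$ we have $\eta_i\ne0$. The vectors $g_i=w_i/\eta_i$ are distinct and satisfy $g_i'\bar Gg_i=\gamma$.
\item For distinct $i,j\in J$, the vectors $g=(g_i+g_j)/2$ and $h=(g_i-g_j)/2$ satisfy
\begin{equation}
\big\langle(g'G_\tau g)\,h'(G_\tau-G_1)h\big\rangle+h'\bar GG_1h\le(h'\bar Gh)(h'G_1h).\label{pair}
\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. We have $\Psi(\tilde S)/f=\langle\det(I+G_\tau(\tilde S-S))^{-1/2}\rangle$. Bound the logarithm of the determinant by $\tr G_\tau(\tilde S-S)$ and apply Jensen's inequality. For the second claim take $\tilde S=0$.

2. Apply (\ref{exact}) to $\tilde p=p+te_i$ with $|t|$ small. Then $\tilde b=O(t)$, and $\psi$ has a zero $\lambda=1+t\eta_i^2+O(t^2)$. Since $G_\tau\le S^{-1}$, the relative change in the integrand can be expanded uniformly in $\tau$. This gives
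\begin{equation*}
f_C(\tilde p)/f=1-\tfrac t2(w_i'\bar Gw_i-\gamma\eta_i^2)+O(t^2).
\end{equation*}
Maximality forces $w_i'\bar Gw_i=\gamma\eta_i^2$. The claims follow because $\bar G$ is positive definite and the vectors $(\eta_i,w_i')$, $i\in J$, are linearly independent.

3. Take $\tilde p=p+\frac t2(e_i/\eta_i^2-e_j/\eta_j^2)$. Then $\tilde c=1$, $\tilde b=th$, and $\tilde S=S+t\Delta$ with $\Delta=gh'+hg'$. Moreover, $\lambda=1-t^2h'G_1h+O(|t|^3)$. The logarithm of the integrand in (\ref{exact}) therefore changes by
\begin{equation*}
-\frac t2\tr(G_\tau\Delta)+\frac{t^2}2\Big[\frac12\tr\big((G_\tau\Delta)^2\big)+h'G_\tau G_1h-(h'G_1h)\tr(G_\tau S)\Big]+O(|t|^3),
\end{equation*}
uniformly in $\tau$. By Jensen's inequality and maximality, the $\langle\cdot\rangle$-mean of this expression is nonpositive for both signs of $t$. So the mean of the square bracket is nonpositive. Since $\frac12\tr((G_\tau\Delta)^2)=(g'G_\tau g)(h'G_\tau h)+(g'G_\tau h)^2$, we get
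\begin{equation*}
\langle(g'G_\tau g)(h'G_\tau h)\rangle+h'\bar GG_1h\le\gamma\,h'G_1h.
\end{equation*}
Now substitute $\gamma=g'\bar Gg+h'\bar Gh$, which follows from Part 2. $\blacksquare$

\medskip
The next proof uses Maurey's sampling argument, see \cite{P81}.

\medskip
\textbf{Proof of Theorem \ref{t:all}, Part 3:} Since $128fL^2\le512e^{-2}<70$, it suffices to show $s_m(C)\ge f(1-128L^2/m)$. We may assume $m\ge128L^2$.

Choose a random index $i$ with probabilities $p_i\eta_i^2$. The vector $g_i$ then has mean zero and second moment matrix $S$, and $g_i'G_1g_i\le\gamma\le2L$. Draw $m$ such indices independently, and put $\tilde p_i=m_i/(m\eta_i^2)$ if $i\in J$ is drawn $m_i$ times, and $\tilde p_i=0$ outside $J$. Then $\tilde c=1$ and $\tr(\bar G\tilde S)=\gamma$ for every outcome. Also, $\tilde b$ and $\tilde S$ are the sample means of the $g_i$ and the $g_ig_i'$, so
\begin{equation*}
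E\,\tilde b'G_1\tilde b\le2L/m,\qquad E\|G_1^{1/2}(\tilde S-S)G_1^{1/2}\|_F^2\le4L^2/m.
\end{equation*}
Fix an outcome for which both quantities are at most twice these bounds. For it, $\tilde S-S\ge-\frac14(I+S)$.

Put $\lambda_*=1-16L/m$. As $L\ge\log2$, we have $\lambda_*\ge1/2$, and hence $\lambda_*I+\tilde S\ge\frac14(I+S)$. Consequently $\psi(\lambda_*)\le-16L/m+4\tilde b'G_1\tilde b\le0$, so $\psi$ has a zero $\lambda\ge\lambda_*$. By (\ref{exact}) and Part 1 of Lemma \ref{l:opt},
\begin{equation*}
s_m(C)\ge\Psi(\tilde S/\lambda_*)\ge f\exp\big(-\tfrac\gamma2(\lambda_*^{-1}-1)\big)\ge f(1-32L^2/m).\qquad\blacksquare
\end{equation*}

\textbf{Proof of Theorem \ref{t:thr}, Part 1:} Theorems \ref{t:old} and \ref{t:all} give $\Cd>C^*$ and $s(\Cd)=\alpha$, so $C=\Cd$ is indeed a special case. Suppose the claim is false. Then there is a sequence of testing problems and critical values for which $f\ge\alpha$ and $|J|\to\infty$. We suppress the index of the sequence.

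\emph{Step 1: uniform bounds.} From $\alpha\le\Psi(S)\le(1+\tr S)^{-1/2}$ we get $\tr S\le\alpha^{-2}$ and $\alpha^2I\le G_1\le I$. By Lemma \ref{l:opt}, $\gamma$ and all $\|g_i\|$ are thus uniformly bounded. For a pair as in (\ref{pair}), put
\begin{equation*}
x=\|h\|^2,\qquad y=h'\bar Gh>0.
\end{equation*}
The first term in (\ref{pair}) is nonnegative, so $\alpha^2y\le xy$. Hence $x\ge\alpha^2$.

\emph{Step 2: choice of a pair.} For $\delta>0$ let $P$ be the spectral projection of $S$ for the eigenvalues not exceeding $\delta$. Then $I-P$ has rank at most $\alpha^{-2}/\delta$. Consider the following three properties of a pair $i\ne j$:
\begin{equation*}
\|(I-P)(g_i-g_j)\|>\delta,\qquad g_i'Pg_j<-\delta,\qquad g_i'\bar Gg_j<-\delta.
\end{equation*}
If all pairs from a set of indices share one of these properties, the cardinality of the set is bounded in terms of $\alpha$ and $\delta$. For the first property this is a packing bound in bounded dimension. For the other two it follows by expanding $\|\sum Pg_i\|^2\ge0$ and $\|\sum\bar G^{1/2}g_i\|^2\ge0$. By Ramsey's theorem, some pair has none of the three properties once $|J|$ is large enough.

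Choose such pairs, letting $\delta\to0$ slowly along the sequence. Then
\begin{equation*}
\|(I-P)h\|\le\delta,\qquad\|Pg\|^2\ge\|Ph\|^2-\delta,\qquad y\le(\gamma+\delta)/2.
\end{equation*}
It follows that, for each fixed $\tau$,
\begin{equation}
h'G_\tau h=\tau x+o(1),\qquad g'G_\tau g\ge\tau x-o(1),\qquad h'G_\tau Sh=o(1).\label{light}
\end{equation}
The last expression is at most $x$, and the measure defining $\langle\cdot\rangle$ is at most $\omega/\alpha$. Dominated convergence therefore gives
\begin{equation}
0\le y-h'\bar GG_1h=h'\bar GSG_1h\le\langle h'G_\tau Sh\rangle\to0.\label{dom}
\end{equation}

\emph{Step 3: passage to the limit.} Differentiating (\ref{craig}) yields
\begin{equation}
\int\tau e^{-\tau v^2/2}\omega(d\tau)=\frac{2\phi(v)}v,\qquad\int\tau(\tau-1)e^{-\tau v^2/2}\omega(d\tau)=\frac{2\phi(v)}{v^3},\label{mom}
\end{equation}
with the value $+\infty$ at $v=0$. Let $\mathbf v=\|\boldsymbol\xi\|$ for $\boldsymbol\xi\sim\mathcal N(0,S)$. Then
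\begin{equation*}
\det(I+\tau S)^{-1/2}=Ee^{-\tau\mathbf v^2/2},\qquad f=E\,2\Phi(-\mathbf v),\qquad f\gamma=E\,2\mathbf v\phi(\mathbf v).
\end{equation*}
The last identity follows from (\ref{mom}) and $E\tau\mathbf v^2e^{-\tau\mathbf v^2/2}=\tr(G_\tau S)\det(I+\tau S)^{-1/2}$.

Since $E\mathbf v^2\le\alpha^{-2}$, we can pass to a subsequence along which $\mathbf v$ converges in distribution and $x$ and $y$ converge. The three expectations in the last display converge too, their integrands being bounded and continuous. From now on $\mathbf v,x,y,f$ denote the limits. Put $I_j=E[2\mathbf v^j\phi(\mathbf v)]/f$, so that $\gamma\to I_1$. Apply Fatou's lemma to $\langle h'G_\tau h\rangle$ and to the first term of (\ref{pair}). By (\ref{light})--(\ref{mom}),
\begin{equation}
xI_{-1}\le y\le I_1/2,\qquad x^2I_{-3}\le(x-1)y.\label{lim}
\end{equation}

\emph{Step 4: the constant.} Since $x>0$, (\ref{lim}) shows that $I_{-1}$ and $I_{-3}$ are finite. Hence $\mathbf v>0$ almost surely, the $I_j$ are positive, and $x>1$. Put $\varrho=I_1/I_{-1}$. The Cauchy--Schwarz inequality gives $I_{-3}\ge I_1/\varrho^2$. So (\ref{lim}) implies
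\begin{equation*}
\varrho\ge2x\qquad\text{and}\qquad\varrho^2\ge2x^2/(x-1).
\end{equation*}
If $x\ge3/2$, the first inequality gives $\varrho\ge3$. If $x\le3/2$, the second does, because $2x^2-9(x-1)=(2x-3)(x-3)\ge0$. Thus $E[(\mathbf v-3/\mathbf v)\phi(\mathbf v)]\ge0$.

On $(0,\infty)$, the function $2\Phi(-v)+(v-3/v)\phi(v)$ has derivative $\phi(v)(3-v^2)(1+v^2)/v^2$. Its maximum is therefore attained at $\sqrt3$ and equals $\alpha_0$. Taking expectations gives $f\le\alpha_0$, which contradicts $f\ge\alpha$. $\blacksquare$

\section{Proof of Part 2 of Theorem \ref{t:thr} and of Theorem \ref{t:comp}}

\textbf{Proof of Theorem \ref{t:comp}, Parts 1 and 3:} We may assume that $1/\varepsilon$ is an integer, and it suffices to achieve the factor $(1+\varepsilon)^2$. Put $\delta=\alpha\varepsilon/6$. Take $m=m(\alpha)$ for Part 1 and $m=\lceil140/\delta\rceil$ for Part 3.

We first approximate $s_m(C)$ for $C\ge(1+\varepsilon)C^*$. Indices with $N_{ii}=0$ give zero rows of $Q=Q_C$ and can be discarded. The matrix $\hat Q$ with entries $Q_{ij}/(Q_{ii}Q_{jj})^{1/2}$ has diagonal $-1$, and its entries have modulus at most $(C+C^*)/(C-C^*)\le3/\varepsilon$. For standard normal $\mathbf z$, the number $s_m(C)$ is the supremum of $\Pr(\mathbf z'D_t\hat QD_t\mathbf z>0)$ over $t\in[0,1]^n$ with $\max t_i=1$ and at most $m$ nonzero coordinates.

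By Lemma \ref{l:cont}, restricting $t$ to a grid whose mesh is a small multiple of $\varepsilon\delta^3/m^2$ changes this supremum by at most $\delta/8$. Each of the remaining probabilities can be computed to within $\delta/8$ in polynomial time from (\ref{psi}) and (\ref{spec}). Indeed, Lemma \ref{l:cont} controls rounding of the eigenvalues, and the integrand is monotone in $\theta$ with values in $[0,1]$, so a Riemann sum suffices. We thus obtain a number $\hat s(C)\in[s_m(C),s_m(C)+\delta/2]$ using $(nm/(\varepsilon\delta))^{O(m)}$ such evaluations.

Put $C_j=(1+\varepsilon)^jC^*$, and return the first $C_j$, $j\ge1$, with $\hat s(C_j)\le\alpha-\delta/2$. The returned value satisfies $s(C_j)\le\alpha$, by Part 1 of Theorem \ref{t:thr} or Part 3 of Theorem \ref{t:all}, respectively. Let $j_0\ge0$ be the first index with $C_{j_0}\ge\Cd$. Lemma \ref{l:decay} gives $j_0=O(1/\varepsilon)$ and
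\begin{equation*}
s(C_{j_0+1})\le\alpha(1+\varepsilon/2)^{-1/2}\le\alpha-\delta.
\end{equation*}
So the search stops no later than at $C_{j_0+1}\le(1+\varepsilon)^2\Cd$. $\blacksquare$

\medskip
From now on fix $\alpha<\alpha_0$. Let $\one$ denote a vector of ones, and put
\begin{equation*}
F_m(\rho)=\Pr\big((\one'\mathbf z)^2>\rho\|\mathbf z\|^2\big),\qquad\mathbf z\sim\mathcal N(0,I_m).
\end{equation*}
The event is the rejection region of the two-sided one-sample $t$-test. We use the theorem of \cite{BS06} in the following form (see also Theorem 1 in \citealp{IM10}).

\begin{quote}
(BS) If $m\geq2$ and $0<F_m(\rho)\le\alpha_0$, then the probability of this event is at most $F_m(\rho)$ under every centered Gaussian law with diagonal covariance matrix.
\end{quote}

The density of $\one'\mathbf z/\|\mathbf z\|$ is proportional to $(1-v^2/m)^{(m-3)/2}$. By Stirling's series it has an expansion in powers of $1/m$, uniform for bounded $v$, that starts with $\phi(v)\{1-(v^4-6v^2+3)/(4m)\}$. Integration over $[-\sqrt\rho,\sqrt\rho]$ gives
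\begin{equation}
F_m(\rho)=2\Phi(-\sqrt\rho)-\frac{(\rho-3)\sqrt\rho\,\phi(\sqrt\rho)}{2m}+\frac{c_2(\rho)}{m^2}+O(m^{-3}),\label{edge}
\end{equation}
locally uniformly in $\rho>0$, where $c_2$ is continuous. Define $\rho_m$ by $F_m(\rho_m)=\alpha$. Then $\rho_m$ converges to a limit larger than $3$.

\medskip
\textbf{Proof of Theorem \ref{t:thr}, Part 2:} By (BS), the critical value $\Cd$ in the location model corresponds to the threshold $\rho_n$. For large $m$ and $n\ge2m$, (\ref{edge}) gives $F_n(\rho_n)-F_m(\rho_n)\ge\kappa/m$. A second application of (BS) gives $s_m(\Cd)=F_m(\rho_n)$. $\blacksquare$

\medskip
For $z\in\mathbb R^m$ and an $m\times m$ covariance matrix $V$, put
\begin{equation*}
q(z)=(\one'z)^2/\rho_m-\|z\|^2,\qquad\varphi(V)=\Pr(q(\mathbf z)>0),\quad\mathbf z\sim\mathcal N(0,V).
\end{equation*}
We need a quantitative version of (BS). Its proof adapts the device of \cite{BS06} of varying two variances at a time.

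\begin{lemma}\label{l:stab}
There is a $\kappa>0$ such that $\varphi(I+D_u)\le\alpha-\kappa m^{-5}\|u\|^2$ for all large $m$ and all $u\in[-1,\infty)^m$ with $\one'u=0$.
\end{lemma}

\textbf{Proof:} Since $\|u\|\le m$, we may assume $\varphi(I+D_u)\ge\alpha/2$. Write $\rho=\rho_m$. Let $p$ be the multiple of $\one+u$ for which $A=D_p^{1/2}(\one\one'/\rho-I)D_p^{1/2}$ has positive eigenvalue $1$, and put $y_i=p_i/(1+p_i)$. We have
\begin{equation*}
\det(I-\tau A)=\prod_j(1+\tau p_j)\Big(1-\frac1\rho\sum_i\frac{\tau p_i}{1+\tau p_i}\Big).
\end{equation*}
The normalization is thus equivalent to $\sum y_i=\rho$. Dividing by $1-\tau$ and arguing as for (\ref{spec}), we obtain, for every $y\in[0,1)^m$ with this sum,
\begin{equation*}
\varphi(D_p)=\int\mathcal D_\tau^{-1/2}\omega(d\tau),\qquad\mathcal D_\tau=\frac1\rho\sum_iy_i\prod_{j\ne i}\frac{1+(\tau-1)y_j}{1-y_j}.
\end{equation*}
Let $y_1$ be the largest coordinate and $y_2$ the smallest. The terms with $i\ne1$ show that $\mathcal D_\tau\ge1/(2(1-y_1))$, whence $1-y_1\ge\alpha^2/8$. Since $y_2\le\rho/m$, we have $\varsigma:=y_1+y_2\le1-\alpha^2/16$ for large $m$.

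Now vary $y_1$ and $y_2$ with $\varsigma$ fixed, and put
\begin{equation*}
t=\frac1{(1-y_1)(1-y_2)}=\frac1{1-\varsigma+y_1y_2}.
\end{equation*}
The ratio $\mathcal D_\tau/t$ is a symmetric polynomial of degree at most three in $y_1,y_2$. For fixed $\varsigma$ it is therefore affine in $y_1y_2=1/t-1+\varsigma$. So $\mathcal D_\tau$ is affine in $t$, and $\varphi(D_p)$ is convex in $t$.

The range of $t$ runs from $t_0=(1-\varsigma/2)^{-2}$ to $t_1=(1-\varsigma)^{-1}$. At $t_0$ the probability is at most $\alpha$, by (BS). At $t_1$ one variance vanishes, so by (\ref{edge}) and (BS) the probability is at most $F_{m-1}(\rho)\le\alpha-\kappa_1m^{-2}$ for some $\kappa_1>0$. At the original point, therefore, $\varphi(D_p)\le\alpha-\kappa_1m^{-2}\vartheta$, where
\begin{equation*}
\vartheta=\frac{t-t_0}{t_1-t_0}=\frac t{t_1}\,\frac{(y_1-y_2)^2}{\varsigma^2}\ge\frac{\alpha^2}{64}\Big(1-\frac{y_2}{y_1}\Big)^2.
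\end{equation*}
Finally, $1-y_2/y_1=(1-y_2)(1-p_2/p_1)\ge\max_i|u_i|/(2m)\ge\|u\|/(2m^{3/2})$. $\blacksquare$

\medskip
We write $O^*(t)$ for a quantity whose norm is at most $m^ct$ for all large $m$, with an exponent $c$ that depends on $\alpha$ only.

\begin{lemma}\label{l:taylor}
For symmetric $\Delta$ with $\|\Delta\|_F\le1/2$,
\begin{equation*}
\varphi(I+\Delta)=\alpha+\mathcal L(\Delta)+\mathcal Q(\Delta)+O^*(\|\Delta\|_F^3),
\end{equation*}
where $\mathcal L$ is linear, $\mathcal Q$ is quadratic, and both have norm $O^*(1)$. Moreover,
\begin{align*}
\mathcal L(\Delta)&=-\beta_0\tr\Delta&&\text{if }\one'\Delta\one=0,\\
\mathcal Q(\Delta)&=\beta_1\|\Delta\|_F^2-\beta_2\|\Delta\one\|^2&&\text{if }\one'\Delta\one=\tr\Delta=0.
\end{align*}
The numbers $\beta_0$, $\beta_1$, and $\beta_2-\beta_1$ depend only on $m$ and $\alpha$. For large $m$ they are positive, and they and their reciprocals are $O^*(1)$.
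\end{lemma}

\textbf{Proof:} Let $V=I+t\Delta$ with $0\le t\le1$. The $j$-th derivative in $t$ of the $\mathcal N(0,V)$ density equals the density times a fixed polynomial in $\tr((V^{-1}\Delta)^i)$ and $z'(V^{-1}\Delta)^iV^{-1}z$, $1\leq i\le j$. This polynomial is homogeneous of degree $j$ in $\Delta$. Since $\frac12I\le V\le\frac32I$, the derivative has $L^1$-norm $O^*(\|\Delta\|_F^j)$ for $j\le3$. This proves the expansion.

The function $\varphi$ is invariant under conjugation by orthogonal matrices that fix $\one$. Hence $\mathcal L$ is a combination of $\tr\Delta$ and $\one'\Delta\one$. The space on which both of these vanish is the sum of two inequivalent irreducible representations of this group: the vectors $\Delta\one\in\one^\perp$, and the traceless symmetric operators on $\one^\perp$. This gives the form of $\mathcal Q$.

If $\Delta\one=0$, then (\ref{psi}) shows that $\varphi(I+\Delta)/\alpha$ is an average of $\det(I+x_\tau\Delta)^{-1/2}$ under a probability measure that does not depend on $\Delta$. Here $x_\tau=\tau\lambda/(1+\tau\lambda)$ with $\lambda=\rho_m/(m-\rho_m)$, so $x_\tau\in[1/m,1]$. Expanding the determinant gives $\beta_0\ge\alpha/(2m)$ and $\beta_1\ge\alpha/(4m^2)$. Taking $\Delta=D_u$ with $u\to0$ in Lemma \ref{l:stab} gives $\beta_2-\beta_1\ge\kappa m^{-5}$. $\blacksquare$

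\medskip
\textbf{Proof of Theorem \ref{t:comp}, Part 2:} Computing the largest number $\mathrm{mc}$ of edges in a cut of a simple graph is NP-hard \citep{GJS76}. Consider a graph with $\nu\ge3$ edges. After adding or deleting isolated vertices, its vertices are $1,\ldots,2\nu$. Let $m=\max(4\nu,m_0)$ and $\epsilon=m^{-b}$, where the integers $b$ and $m_0$ are sufficiently large in terms of $\alpha$. The exponents hidden in $O^*$ below do not depend on $b$.

\emph{Step 1: the design.} Define an $m\times m$ matrix $K$ as follows. To each edge $\{i,j\}$ assign two rows of its own with indices above $2\nu$, and fill them with $(e_i-e_j)'$ and $(e_j-e_i)'$. All other rows are zero. Then $\one'K=0$ and $\|K\|_F^2=4\nu$. The nonzero entries of $K$, those of $K'$, and the diagonal occupy disjoint positions. For $\sigma\in\{-1,1\}^m$, the number of edges cut by $\sigma$ is $\|K\sigma\|^2/8$. Put
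\begin{equation*}
X=\begin{pmatrix}\one&I-\epsilon K\\ \one&-I-\epsilon K\end{pmatrix},\qquad R=(1,0,\ldots,0),\qquad Z=(I+\epsilon K:I-\epsilon K).
\end{equation*}
Thus $n=2m$ and $k=m+1$. Multiplying the last $m$ columns of $X$ by $m^b$ makes the matrix integral and does not change the test.

The last $m$ columns of $X$ form a basis of $\ker Z$ and are orthogonal to the first column. Hence $a=\one/n$. Also, $\one'Z=\one'$ and $ZZ'=2(I+\epsilon^2KK')$. With $z=Zy$ and $\Pi=I-\one\one'/m$, it follows that
\begin{equation*}
a'y=\one'z/n,\qquad My=\tfrac12Z'(I+\epsilon^2KK')^{-1}\Pi z.
\end{equation*}
Since $\Pi K=K$ has zero diagonal, $h_{ii}=k/n+O^*(\epsilon^2)$. In particular, (\ref{cond}) holds.

For each of HC0--HC4 we have $d_i=d(h_{ii})$, where $\log d$ has bounded first and second derivatives near $k/n$. As $\sum h_{ii}=k$, we get $d_i=d(k/n)(1+\delta_i)$ with $\delta_i=O^*(\epsilon^2)$ and $\sum\delta_i=O^*(\epsilon^4)$. Up to a positive factor that depends only on $m$ and the type of weights, and which we drop, the test statistic is therefore
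\begin{equation*}
\frac{(\one'z)^2}{z'(\Pi+\Theta)z},\qquad\Theta=-\epsilon^2KK'+\tfrac12\Pi\diag(\delta_j+\delta_{m+j})\Pi+O^*(\epsilon^3).
\end{equation*}
Here $\Theta$ is symmetric, $\Theta\one=0$, and $\tr\Theta=-\epsilon^2\|K\|_F^2+O^*(\epsilon^3)$.

Put
\begin{equation*}
\beta_3=\frac{\beta_1\beta_2}{\beta_2-\beta_1}\ge\beta_1,\qquad x^*=\frac{8(\beta_1\nu+\beta_3\,\mathrm{mc})}{\beta_0(m-1)}=O^*(1),\qquad c_m=\frac{m\rho_m}{m-\rho_m}.
\end{equation*}
We consider the critical values $C=c_m(1+\epsilon^2x)$ with $|x-x^*|\le1$. Define $\Theta_x=(1+\epsilon^2x)(\Pi+\Theta)-\Pi$ and $\Lambda=(I+\Theta_x)^{1/2}$. Then $y'Q_Cy$ is a positive multiple of $q(\Lambda Zy)$, so
\begin{equation*}
f_C(p)=\varphi(\Lambda ZD_pZ'\Lambda).
\end{equation*}

\emph{Step 2: expansion.} Normalize $\sum p_i=m$, and write
\begin{equation*}
p_j=\tfrac12(1+u_j)(1+\sigma_j),\qquad p_{m+j}=\tfrac12(1+u_j)(1-\sigma_j),
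\end{equation*}
where $u$ is as in Lemma \ref{l:stab} and $\sigma\in[-1,1]^m$. Then $\Lambda ZD_pZ'\Lambda=I+\Delta_1+\Delta_2+O^*(\|u\|^3+\epsilon^3)$, where
\begin{align*}
\Delta_1&=D_u+\epsilon(KD_\sigma+D_\sigma K'),\\
\Delta_2&=\epsilon(KD_\sigma D_u+D_uD_\sigma K')+\epsilon^2KK'+\Theta_x.
\end{align*}
The properties of $K$ and $\Theta$ give $\one'\Delta_1\one=\one'\Delta_2\one=\tr\Delta_1=0$, as well as
\begin{equation*}
\tr\Delta_2=(m-1)\epsilon^2x+O^*(\epsilon^3),\quad\Delta_1\one=u+\epsilon K\sigma,\quad\|\Delta_1\|_F^2=\|u\|^2+2\epsilon^2\|KD_\sigma\|_F^2.
\end{equation*}
Apply Lemma \ref{l:taylor} and complete the square in $u$. For $\|u\|\le1/4$ we obtain
\begin{align}
f_C(p)=\alpha&+\epsilon^2\big[2\beta_1\|KD_\sigma\|_F^2+\beta_3\|K\sigma\|^2-\beta_0(m-1)x\big]\notag\\
&-(\beta_2-\beta_1)\|u-u^*\|^2+O^*(\|u-u^*\|^3+\epsilon^3),\label{local}
\end{align}
where $u^*=-\epsilon\beta_2K\sigma/(\beta_2-\beta_1)$. Since $u^*=O^*(\epsilon)$ and $\one'u^*=0$, this is an admissible value of $u$.

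\emph{Step 3: the global maximum.} Let $\mathbf y\sim\mathcal N(0,D_p)$. Viewed as a quadratic form in a standard normal vector, $q((I:I)\mathbf y)$ has rank at most $m$ and trace $m(1/\rho_m-1)$. So it has an eigenvalue of modulus at least $1/2$. Its $L^1$-distance from $q(\Lambda Z\mathbf y)$ is $O^*(\epsilon)$. Lemmata \ref{l:cont} and \ref{l:stab} thus give, for all $p$,
\begin{equation*}
f_C(p)\le\alpha-\kappa m^{-5}\|u\|^2+O^*(\epsilon^{1/3}).
\end{equation*}
On the other hand, $s(C)\ge\alpha-O^*(\epsilon^2)$ by (\ref{local}). In computing $s(C)$ we may therefore assume $u=O^*(\epsilon^{1/6})$. For such $u$ and large $b$, the term $O^*(\|u-u^*\|^3)$ in (\ref{local}) is at most $(\beta_2-\beta_1)\|u-u^*\|^2$. Hence $u=u^*$ is optimal up to $O^*(\epsilon^3)$.

The square bracket in (\ref{local}) is convex in $\sigma$, so it is maximized at a point of $\{-1,1\}^m$. At these points $\|KD_\sigma\|_F^2=4\nu$, and the largest value of $\|K\sigma\|^2$ is $8\,\mathrm{mc}$. Consequently,
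\begin{equation*}
s(C)=\alpha+\epsilon^2\beta_0(m-1)(x^*-x)+O^*(\epsilon^3).
\end{equation*}
As $s$ is nonincreasing, it follows that
\begin{equation}
\Cd=c_m\big(1+\epsilon^2x^*+O^*(\epsilon^3)\big).\label{cut}
\end{equation}

\emph{Step 4: recovering the cut.} Any $n^{-3b}$-solution also satisfies (\ref{cut}). For given $m$ and $\nu$, the number $x^*$ is an affine function of $\mathrm{mc}$ whose slope has reciprocal $O^*(1)$. Compute such solutions for three graphs with $\nu$ edges:
\begin{itemize}
\item $\hat C$ for the given graph;
\item $\hat C_0$ for a matching, whose maximum cut is $\nu$;
\item $\hat C_1$ for the disjoint union of a triangle and a matching, whose maximum cut is $\nu-1$.
\end{itemize}
Then
\begin{equation*}
\frac{\hat C_0-\hat C}{\hat C_0-\hat C_1}=\nu-\mathrm{mc}+O^*(\epsilon).
\end{equation*}
For large $b$ the error is below $1/2$, so rounding yields $\mathrm{mc}$. All three designs can be written down in polynomial time. This proves the claim with $c=3b$. $\blacksquare$

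\end{document}
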